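# ON THE NUMBER OF BOUNDS RELEASED BY ACTIVE SET METHODS FOR CONCAVE MAXIMIZATION ON A BOX

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Friedlander and Martínez showed that a concave function with Lipschitz gradient can be maximized on a box by an active set method that settles on a face whose closure contains an optimum. We obtain the same conclusions under the same hypotheses, together with dimension-free estimates of the number of bounds released on the way. Let $s$ be the number of bounds that are active at the initial point but not at the optimum. Under quadratic growth around a unique optimum, with condition number $\kappa$, our model algorithm releases $O(\kappa s)$ bounds in its entire run. It knows neither $s$ nor $\kappa$, and degeneracy is allowed. If the growth constant is known, an accelerated version keeps this estimate and reaches relative accuracy $\delta$ with $O(\sqrt\kappa\log(\kappa s/\delta))$ gradients. In $n$ variables, the order $\min\{n,\kappa s\}$ is optimal among all methods, randomized or not, that use function values and gradients at feasible points.*

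Keywords: Optimization; bound constrained problems; active set methods; complexity.

## 1. INTRODUCTION

We study the maximization of a smooth concave function of $n$ variables, each restricted to an interval. In large problems of this kind, few of the initially active bounds may need to be abandoned. This happens when a sparse nonnegative solution is sought starting from zero, or when a problem is solved again after a small change in its data.

Active set strategies try to exploit this situation by working on faces of the box. Friedlander and Martínez [9] leave a face along the "chopped gradient" once it is certain that the new point is better than every point of that face. Their Theorem 2.1 says that the iterates eventually stay on one face, whose closure contains an optimum, and that all accumulation points are optimal. Identification results of this type have been developed further in [3, 4, 7, 11]. Bounds on the identification time are given in [14], and for degenerate problems with an error bound in [6].

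However, these results do not say that the faces visited on the way are small. Let $v=(1,0,\dots,0)^T$, and maximize
$$-\tfrac12\|x-v\|^2-\tfrac1{2n}\Big(\sum_i(x_i-v_i)\Big)^2$$
on $[0,2]^n$, starting from the origin. The condition number is 2 and only one bound has to be released. The first chopped gradient or projected gradient step releases all $n$.

In this paper we add a control of this number to the theorem of [9]. Let $s$ be the number of initial bounds that are not active at an optimum.

- Under the hypotheses of [9], our model algorithm has the convergence and non-returning properties proved there. The number of bounds it releases to reach a given accuracy is bounded independently of $n$. Under quadratic growth around a unique optimum, with condition number $\kappa$, it releases $O(\kappa s)$ bounds in the whole infinite run (Theorem 2.1).
- Given suitable estimates of the problem constants, an accelerated version has error $O(1/K^2)$ and $O(sK^2)$ releases after $K$ iterations (Theorem 3.1). Under quadratic growth with a known constant, it combines the accelerated linear rate with $O(\kappa s)$ releases in all (Theorem 3.2).
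- Every first-order method with feasible evaluations needs order $\min\{n,\kappa s\}$ releases in the worst case. If it keeps to faces whose dimension is a small fraction of this number, it needs a number of evaluations exponential in $s$ (Theorem 3.3).

The closest earlier results concern sparse approximation. Greedy methods with exact subproblem solutions select $O(\kappa s\log(1/\delta))$ variables for relative accuracy $\delta$ [16]. The best accuracy-independent estimate of the total that we know is Zhang's $O(\kappa s\log\kappa)$ for orthogonal matching pursuit [21]. Lower bounds for that particular method are in [17]. Regularized hard thresholding [2] keeps $O(\kappa s)$ variables at each iteration, with an unaccelerated rate. The homotopy method of [12] does so for $\ell_1$-regularized least squares, with an accelerated rate up to a factor $\log\kappa$. These last two results bound each support, and not the union of the supports. Lower bounds for a different model, that of sparse projection oracles, are in [10].

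We remove the logarithm from the total count, allow two-sided bounds and inexact subproblems, obtain acceleration at the same time, and prove a matching lower bound for all methods. Several of the papers above also treat sparse comparison points that are not optimal, which we do not.

## 2. MAIN RESULTS

### General hypotheses

The problem is
$$\text{Maximize } f(x)\quad\text{s.t. } x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{2.1}$$
where $l<u$ are finite and $f$ is concave and continuously differentiable. Its gradient $g$ satisfies, in the Euclidean norm,
$$\|g(x)-g(y)\|\le L\|x-y\|\quad\text{for all }x,y\in\Omega.\tag{2.2}$$
Hence
$$f(y)\ge f(x)+\langle g(x),y-x\rangle-(L/2)\|y-x\|^2.\tag{2.3}$$
Let $H\in(0,L]$ be such that (2.3) holds with $H$ in place of $L$ whenever $x$ and $y$ differ in one coordinate. The choice $H=L$ is always possible.

A variable is *free* at $x$ if $l_i<x_i<u_i$. The *open face* of $x$ consists of the points that have the same free variables and agree with $x$ in the others. Its dimension is the number of free variables.

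Fix an initial point $x^0$, on a face of dimension $d$, and any optimum $x^*$. Put $e(x)=f(x^*)-f(x)$ and
$$B=\{i\mid x^0_i\in\{l_i,u_i\},\ x^*_i\ne x^0_i\},\quad s=\#B,\quad \xi_i=|x^*_i-x^0_i|,\quad\rho=\sum_{i\in B}\xi_i.$$

Only where it is stated, we assume *quadratic growth*: for some $\mu\in(0,L]$,
$$e(x)\ge(\mu/2)\|x-x^*\|^2\quad\text{for all }x\in\Omega.\tag{2.4}$$
We then write $\kappa=L/\mu$. This condition follows from strong concavity and implies that $x^*$ is unique. It does not require nonzero multipliers.

For $x\in\Omega$ define
$$\begin{aligned}
\Gamma_i(x)&=\max\{g_i(x)t\mid l_i\le x_i+t\le u_i\},\\
\gamma_i(x)&=\max\{g_i(x)t-Ht^2/2\mid l_i\le x_i+t\le u_i\},\\
\omega_i(x)&=\max\{|g_i(x)|\,t-Ht^2/2\mid 0\le t\le u_i-l_i\},
\end{aligned}$$
and $\Gamma_S=\sum_{i\in S}\Gamma_i$. These functions are continuous and nonnegative. We have $\gamma_i(x)=0$ exactly when $\Gamma_i(x)=0$, and $\omega_i(x)=0$ exactly when $g_i(x)=0$. At an optimum all the $\Gamma_i$ vanish.

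Let $t$ attain $\gamma_i(x)$. Adding $t$ to $x_i$ increases $f$ by at least $\gamma_i(x)$, so $\gamma_i(x)\le e(x)$. Adding $t/2$ will be called the *half step* in variable $i$. It increases $f$ by at least $\gamma_i(x)/2$, and it leaves the variable free if $\gamma_i(x)>0$.

The first lemma allows us to fix a variable permanently. It is a version of the safe screening rules of [5, 8].

**LEMMA 2.1:** *Let $x\in\Omega$ agree with every optimum outside an index set $S$. Then $e(x)\le\Gamma_S(x)$. Suppose also that $i\in S$ is free at $x$ and that*
$$\omega_i(x)>\Gamma_S(x).\tag{2.5}$$
*Let $b=l_i$ if $g_i(x)<0$, and $b=u_i$ if $g_i(x)>0$. Then every optimum has $i$-th coordinate $b$, and replacing $x_i$ by $b$ strictly increases $f$.*

*Proof:* By concavity, $e(x)\le\langle g(x),x^*-x\rangle\le\Gamma_S(x)$.

Under (2.5), $g_i(x)\ne0$, and by symmetry we may assume $g_i(x)=-p<0$. Put $h=x_i-l_i>0$. Then $ph\le\Gamma_S(x)<\omega_i(x)\le p^2/(2H)$. So $h<p/(2H)$, and the replacement increases $f$ by at least $ph-Hh^2/2>0$.

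Suppose that an optimum $\bar x$ has $\bar x_i>l_i$, so that $g_i(\bar x)\ge0$. Let $t$ attain $\omega_i(x)$. Obtain $z\in\Omega$ from $\bar x$ by replacing $\bar x_i$ with $\max\{\bar x_i,l_i+t\}$. Since $0\le z_i-\bar x_i\le t$,
$$f(z)\ge f(\bar x)-Ht^2/2\ge f(x)-Ht^2/2.$$
On the other hand, concavity gives
$$f(z)\le f(x)+\Gamma_S(x)-p(z_i-l_i)\le f(x)+\Gamma_S(x)-pt.$$
Thus $\omega_i(x)\le\Gamma_S(x)$, contrary to (2.5). ∎

The next two lemmas are the basis of our count. The first turns an estimate of the remaining error into an estimate of a number of steps.

**LEMMA 2.2:** *Let $\varphi:(0,\infty)\to[0,\infty)$ be nondecreasing. Let $a_1,\dots,a_N>0$ satisfy $a_j+\dots+a_N\le\varphi(a_j)$ for all $j$. Then*
$$N\le\int_0^\infty\varphi(t)\,t^{-2}\,dt.$$

*Proof:* For $t>0$ we have $\sum_{i:\,a_i\le t}a_i\le\varphi(t)$. Indeed, if $j$ is the first index in the sum, the sum is at most $\varphi(a_j)\le\varphi(t)$. Multiply by $t^{-2}$ and integrate. Each $a_i$ contributes $a_i\int_{a_i}^\infty t^{-2}dt=1$. ∎

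The second shows that, under (2.4), each variable of $B$ contributes a bounded amount to this integral, however small or large $\xi_i$ is.

**LEMMA 2.3:** *Let $0<A\le2L$ and $0<\alpha\le1$. Consider $\varepsilon>0$, $y\in\Omega$ and $M\subset B$, and put $T_i=g_i(y)(x^*_i-x^0_i)$. Assume that, for all $i\in M$,*
$$y_i=x_i^0\quad\text{and}\quad\tau T_i-A\tau^2\xi_i^2/2\le\varepsilon\ \text{ for all }\tau\in[0,\alpha].\tag{2.6}$$
*Then*
$$\sum_{i\in M}T_i\le\sqrt{2A\varepsilon}\,\rho+2s\varepsilon/\alpha.\tag{2.7}$$
*If (2.4) holds, there is a nondecreasing function $\varphi\ge0$, independent of $\varepsilon$, $y$ and $M$, such that*
$$\sum_{i\in M}T_i\le(\mu/8)\|y-x^*\|^2+\varphi(\varepsilon),\tag{2.8}$$
$$\int_0^\infty\frac{\varphi(t)}{t^2}\,dt\le s\left[\frac{32A}\mu+\frac2\alpha\Big(3+\ln\frac{4L^2}{\alpha\mu A}\Big)\right].\tag{2.9}$$

*Proof:* Call $i\in M$ *long* if $\alpha^2A\xi_i^2\ge2\varepsilon$, and *short* otherwise. In (2.6) take $\tau=\sqrt{2\varepsilon/A}/\xi_i$ in the first case and $\tau=\alpha$ in the second. This gives
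$$T_i\le\sqrt{2A\varepsilon}\,\xi_i\ \ (i\text{ long}),\qquad T_i\le2\varepsilon/\alpha\ \ (i\text{ short}),\tag{2.10}$$
and (2.7) follows.

Now assume (2.4), and write $r_+=\max\{r,0\}$. For a long index,
$$T_i\le\mu\xi_i^2/16+\big(\sqrt{2A\varepsilon}\,\xi_i-\mu\xi_i^2/16\big)_+.\tag{2.11}$$

For $i\in B$ put $c_i=g_i(x^*)(x^*_i-x^0_i)$ and $\eta_i=|g_i(y)-g_i(x^*)|$. Then $c_i\ge0$ by optimality, and $|T_i-c_i|\le\eta_i\xi_i$. If $i$ is short and $c_i>4\varepsilon/\alpha$, (2.10) gives $T_i\le c_i-T_i\le\eta_i\xi_i$. So every short index satisfies
$$T_i\le\eta_i\xi_i+c_i\mathbf 1[c_i\le4\varepsilon/\alpha].$$
Since $\eta_i\xi_i\le\mu\eta_i^2/(16L^2)+4L^2\xi_i^2/\mu$, a second use of (2.10) yields
$$T_i\le\frac{\mu\eta_i^2}{16L^2}+\min\Big\{\frac{2\varepsilon}\alpha,\frac{4L^2\xi_i^2}\mu\Big\}+c_i\mathbf 1[c_i\le4\varepsilon/\alpha].\tag{2.12}$$

Define $\varphi=\sum_{i\in B}\varphi_i$, where
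$$\varphi_i(t)=\Big(\sqrt{2At}\,\xi_i-\frac{\mu\xi_i^2}{16}\Big)_++\min\Big\{\frac{2t}\alpha,\frac{4L^2\xi_i^2}\mu\Big\}\mathbf 1\Big[t\ge\frac{\alpha^2A\xi_i^2}2\Big]+c_i\mathbf 1\Big[t\ge\frac{\alpha c_i}4\Big].$$
We have $\sum_{M}\xi_i^2\le\|y-x^*\|^2$ and $\sum_M\eta_i^2\le L^2\|y-x^*\|^2$. Therefore (2.11) and (2.12) imply (2.8).

Finally, for $p,q>0$,
$$\int_0^\infty(p\sqrt t-q)_+\,t^{-2}dt=p^2/q.\tag{2.13}$$
The integrals of the three terms of $\varphi_i$ against $t^{-2}dt$ are, respectively, $32A/\mu$, $(2/\alpha)\big(1+\ln(4L^2/(\alpha\mu A))\big)$, and at most $4/\alpha$. This proves (2.9). ∎

We can now state the model algorithm. It keeps the variables in three classes: the set $J$ of free variables, the set $W$ of *waiting* variables, which have never left their initial bound, and the *locked* variables. Initially none is locked. To *release* a variable is to move it from $W$ to $J$. We write $S=J\cup W$.

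### Algorithm 2.1

Let $\theta\in(0,1/2]$ be given. If $\Gamma_S(x^k)=0$, stop. Otherwise, obtain $x^{k+1}$ by the first of the following steps that applies.

*Step 1:* If some $i\in J$ satisfies (2.5) at $x^k$, move one such variable to the bound given by Lemma 2.1, and lock it.

*Step 2:* If $W\ne\emptyset$ and $\max_{i\in W}\gamma_i(x^k)>2\Gamma_J(x^k)$, take the half step in a variable that attains the maximum, and release it.

*Step 3:* Choose any $x^{k+1}$ in the open face of $x^k$ such that
$$f(x^{k+1})\ge f(x^k)+\theta\max_{i\in J}\gamma_i(x^k).\tag{2.14}$$

*Remark:* The test at Step 2 adapts the non-returning test of [9], and selection by $\gamma_i$ is the Gauss–Southwell-$q$ rule of [20]. Since $\gamma_i\le g_i^2/(2H)$, Step 3 with small $\theta$ admits any step inside the face that gains a fixed multiple of $\sum_Jg_i(x^k)^2$. This includes the safeguarded Armijo steps of [9].

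**LEMMA 2.4:** *Algorithm 2.1 is well defined, stops only at an optimum, and strictly increases $f$. It never returns to an open face that it has left. If Step 2 is taken at $x^k$, with $\gamma=\max_{W}\gamma_i(x^k)$, then (2.6) holds for $y=x^k$, $M=W\cap B$, $A=H$, $\alpha=1$, $\varepsilon=\gamma$, and*
$$e(x^k)\le2\sum_{i\in M}T_i.\tag{2.15}$$

*Proof:* By Lemma 2.1 and induction, the locked variables agree with every optimum. Hence $e(x^k)\le\Gamma_S(x^k)$, which justifies the stopping test.

If $\Gamma_S(x^k)>0=\Gamma_J(x^k)$, the test at Step 2 succeeds. So $\max_J\gamma_i(x^k)>0$ whenever Step 3 is reached, and a half step satisfies (2.14). All three steps strictly increase $f$.

A face left at Step 1 is not visited again, because the variable stays locked. After Step 2 we have $f(x^{k+1})>f(x^k)+\Gamma_J(x^k)$. By concavity, the right-hand side is an upper bound for $f$ on the closure of the old face.

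Condition (2.6) follows from the definition of $\gamma_i$. Finally, concavity gives $e(x^k)\le\Gamma_J(x^k)+\sum_MT_i$, while $\Gamma_J(x^k)<\gamma/2\le e(x^k)/2$. This proves (2.15). ∎

Let $N_k$ be the number of variables released in computing $x^1,\dots,x^k$, and let $N$ be the number released in the whole run. Each variable is released at most once and locked at most once. Consequently:
$$\text{all faces visited have dimension}\le d+N,\text{ and the face changes at most }d+2N\le2n\text{ times.}\tag{2.16}$$

**THEOREM 2.1:** *Let $(x^k)$ be generated by Algorithm 2.1.*

*(a) Either the sequence stops at a global optimum, or all its terms from some index on lie in one open face, whose closure contains a global optimum. In the second case every accumulation point is optimal, and $g_i(x^k)\to0$ for every free variable of that face.*

*(b) Whenever $e(x^k)>0$,*
$$N_k\le\frac{64H\rho^2}{e(x^k)}+16\,s\ln\frac{e(x^0)}{e(x^k)}.\tag{2.17}$$

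*(c) If (2.4) holds with $\mu\le H$, then*
$$N\le8s\,\big(32H/\mu+4\ln\kappa+9\big)\le328\,\kappa s.\tag{2.18}$$

*Proof:* (a) Suppose that the sequence is infinite. From some index on only Step 3 is taken, so the face and the sets $J$, $W$ are fixed. Let $\bar x$ be an accumulation point.

Since $f$ is bounded, (2.14) gives $\gamma_i(\bar x)=0$ for $i\in J$, and so $\Gamma_J(\bar x)=0$. The failure of the test at Step 2 gives, in the limit, $\gamma_i(\bar x)=0$ for $i\in W$. Thus $e(\bar x)\le\Gamma_S(\bar x)=0$. The failure of the test at Step 1 now gives $\omega_i(\bar x)=0$, that is, $g_i(\bar x)=0$, for $i\in J$. Compactness of $\Omega$ completes the proof of (a).

If $s=0$, (2.15) shows that Step 2 is never taken. So let $s\ge1$.

(b) Consider a release at a point with error $e$, and let $e'\le e-\gamma/2$ be the next error. By (2.7) and (2.15), $e\le2\sqrt{2H\gamma}\,\rho+4s\gamma$. Hence $\gamma\ge e^2/(32H\rho^2)$ or $\gamma\ge e/(8s)$. Accordingly,
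$$\frac1{e'}-\frac1e\ge\frac1{64H\rho^2}\qquad\text{or}\qquad\ln\frac e{e'}\ge\frac1{16s}.$$
The error never increases. Summing over the releases of each kind gives (2.17).

(c) Let the releases occur at iterations $k_1<\dots<k_N$, and let $a_j$ be the value of $\gamma$ at iteration $k_j$. By (2.15), (2.8) and (2.4),
$$e(x^{k_j})\le e(x^{k_j})/2+2\varphi(a_j).$$
The $i$-th release increases $f$ by at least $a_i/2$. Therefore
$$a_j+\dots+a_N\le2e(x^{k_j})\le8\varphi(a_j).$$
Lemma 2.2 and (2.9) give
$$N\le8s\big(32H/\mu+6+2\ln(4L^2/(\mu H))\big).$$
Since $\mu\le H\le L$ and $\ln\kappa\le\kappa-1$, (2.18) follows. ∎

*Remarks:* (1) Part (b) is a version for boxes of the usual greedy estimate [16]. In part (c) there is no dependence on $n$, the accuracy, the widths of the box, the multipliers, or the distances from $x^*$ to its inactive bounds.

(2) Let $\bar N$ be the first bound in (2.18). It is enough to assume (2.4) at points where at most $\bar N$ initially active variables have moved. Indeed, if there were more than $\bar N$ releases, the proof applied to the first $\lfloor\bar N\rfloor+1$ of them would give a contradiction.

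(3) Lemma 2.2 also removes the logarithm for orthogonal matching pursuit itself, when the optimum is exactly sparse. Let $f$ be $\mu$-strongly concave on $\mathbb R^n$, with a maximizer $x^*$ that has $s$ nonzero entries. Starting from zero, the method selects a variable with largest $|g_i|$ and maximizes $f$ exactly over all the variables selected so far. A step from $x$ gains at least $a=\|g(x)\|_\infty^2/(2H)$. The gradient vanishes on the variables already selected, so strong concavity gives
$$e(x)\le\sum_i\big(\sqrt{2Ha}\,|x_i^*|-\mu|x_i^*|^2/2\big)_+.$$
By Lemma 2.2 and (2.13), the method reaches $x^*$ in at most $4sH/\mu$ steps.

## 3. ACCELERATED IMPLEMENTATION AND WORST CASE PROBLEMS

Algorithm 2.1 releases one variable at a time, and only after solving the problem on the current face fairly accurately. We now obtain a count of the same order with two gradients per iteration and an accelerated rate. We use Nesterov's method [13] in the feasible form of [1]. Releases are controlled by a decreasing threshold, in the spirit of continuation methods [12].

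In this section $H=L$. The classes $J$, $W$, $S$ and the counts $N_k$, $N$ are as before.

### Algorithm 3.1

Let $\alpha_k\in(0,1)$, $\beta_k\in[0,1]$ and $\varepsilon_k>0$ be given, and let $z^0=x^0$. If $\Gamma_S(x^k)=0$, stop. Otherwise perform all the following steps.

*Step 1:* Set $x=x^k$ and $z=z^k$. If some $i\in J$ satisfies (2.5) at $x^k$, lock one such variable, and set both $x_i$ and $z_i$ to the bound given by Lemma 2.1.

*Step 2:* Set $w=(1-\beta_k)z+\beta_kx$ and $y=(1-\alpha_k)x+\alpha_kw$. For $i\in S$, let $t_i$ maximize
$$q_i(t)=\alpha_kg_i(y)\,t-L\alpha_k^2t^2\quad\text{s.t. } l_i\le w_i+t\le u_i.$$

*Step 3:* Release every $i\in W$ with $q_i(t_i)>\varepsilon_k$. Set $t_i=0$ for the variables that are still waiting and for the locked ones.

*Step 4:* Set $z^{k+1}=w+t$. Take $x^{k+1}=y+\alpha_kt$, or any point of the same open face whose function value is at least as large.

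Observe that $y+\alpha_kt=(1-\alpha_k)x+\alpha_kz^{k+1}$. Since $0<\alpha_k<1$, this point is feasible and its free variables are exactly those of the updated set $J$. The point $y$ lies in the open face of $x$. So (2.16) holds for this algorithm too.

Let $m_k$ be the number of variables outside $B$ released at iteration $k$. Then $N_k\le s+\sum_{j<k}m_j$.

**LEMMA 3.1:** *Step 1 increases neither $e(x)$ nor $\|z-x^*\|$. Let $M$ be the set of variables of $B$ still waiting after Step 3. Then (2.6) holds with $A=2L$, $\alpha=\alpha_k$, $\varepsilon=\varepsilon_k$, and*
$$e(x^{k+1})+L\alpha^2\|z^{k+1}-x^*\|^2\le(1-\alpha)e(x)+L\alpha^2\|w-x^*\|^2+\alpha\sum_{i\in M}T_i-\frac{m_k\varepsilon_k}2.\tag{3.1}$$
*If the sequence is finite, or if $e(x^k)\to0$, the conclusions of Theorem 2.1(a) hold.*

*Proof:* The first assertion, and the fact that locked variables agree with every optimum, follow from Lemma 2.1. For $i\in M$ we have $w_i=y_i=x_i^0$. The inequality in (2.6) is then $q_i\big((\tau/\alpha)(x_i^*-x_i^0)\big)\le\varepsilon_k$.

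Put $a=L\alpha^2$ and $v=x^*-w$. By (2.3) and by concavity, respectively,
$$e(x^{k+1})\le e(y)-\alpha\langle g(y),t\rangle+\tfrac a2\|t\|^2,\qquad e(y)\le(1-\alpha)e(x)+\alpha\langle g(y),v\rangle.$$
Combine these inequalities and add $a\|z^{k+1}-x^*\|^2=a\|t-v\|^2$. The left-hand side of (3.1) is at most $(1-\alpha)e(x)+a\|v\|^2+\sum_ir_i$, where
$$r_i=\big(\alpha g_i(y)-2at_i\big)(v_i-t_i)-at_i^2/2.$$

For a locked variable, $r_i=0$. For a variable that is still waiting, $r_i=\alpha T_i$ if $i\in B$, and $r_i=0$ otherwise. For the other variables, optimality of $t_i$ gives $q_i'(t_i)(v_i-t_i)\le0$, so $r_i\le0$.

If $i\notin B$ has just been released, then $v_i=0$, and so $q_i'(t_i)t_i\ge0$. Since $q_i(t_i)=q_i'(t_i)t_i+at_i^2$, we get $r_i\le-q_i(t_i)/2<-\varepsilon_k/2$. This proves (3.1).

A finite sequence ends at an optimum, by Lemma 2.1. In an infinite sequence the face is eventually fixed, and the test at Step 1 eventually always fails. If $e(x^k)\to0$, each accumulation point $\bar x$ is optimal. Hence $\omega_i(\bar x)\le\Gamma_S(\bar x)=0$ for $i\in J$, which gives the last assertion. ∎

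We first choose the parameters without any growth assumption.

**THEOREM 3.1:** *Let an integer $K\ge1$ and positive numbers $\bar s\ge\max\{s,1\}$ and $V\ge e(x^0)+L\|x^0-x^*\|^2$ be given. In Algorithm 3.1 take*
$$\alpha_k=\frac2{k+3},\quad\beta_k=0,\quad\varepsilon_k=L\alpha_k^2\sigma_k^2,\quad\text{where }\ \sigma_k=\frac{\sigma K}{(k+K)^2},\quad\sigma=\sqrt{\frac V{L\bar s}}.$$
*Then the conclusions of Theorem 2.1(a) hold, $e(x^k)\le36V/(k+2)^2$ for every iterate, and $N_K\le289\,\bar sK^2$.*

*Proof:* Let $V_k=(k+2)^2e(x^k)/4+L\|z^k-x^*\|^2$, so that $V_0\le V$. Divide (3.1) by $\alpha_k^2$. Using (2.7) and $(1-\alpha_k)/\alpha_k^2\le(k+2)^2/4$, we obtain
$$V_{k+1}+m_kL\sigma_k^2/2\le V_k+2L\rho\sigma_k+2sL\sigma_k^2.$$
We have $\sum\sigma_k\le2\sigma$ and $\sum\sigma_k^2\le2\sigma^2$. Also $\rho\le\sqrt s\,\|x^0-x^*\|$, so $L\rho\sigma\le V$. Therefore
$$V_k+\sum_{j<k}m_jL\sigma_j^2/2\le9V.$$
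This gives the error bound. Since $\sigma_j\ge\sigma/(4K)$ for $j<K$, it also gives $\sum_{j<K}m_j\le288\,\bar sK^2$. The remaining assertions follow from Lemma 3.1. ∎

Under quadratic growth, no estimate of $s$ is needed.

**THEOREM 3.2:** *Assume (2.4), and let $\bar s=\max\{s,1\}$. In Algorithm 3.1 take*
$$\alpha_k=\alpha=(2\kappa)^{-1/2},\qquad\beta_k=\alpha/2,\qquad\varepsilon_k=(1-\alpha/4)^k\sum_{i=1}^n\gamma_i(x^0).$$
*Then the conclusions of Theorem 2.1(a) hold, and*
$$N\le625\,\kappa\bar s,\qquad e(x^k)\le400\,\kappa\bar s\;e(x^0)\exp\Big(-\frac k{6\sqrt\kappa}\Big).\tag{3.2}$$

*Proof:* We may assume that $x^0$ is not optimal, so that $\varepsilon_0>0$. Note that $L\alpha^2=\mu/2$. Put $\nu=1-\alpha/4$ and
$$\Psi_k=e(x^k)+(\mu/2)\|z^k-x^*\|^2.$$
By convexity of the squared norm and (2.4),
$$\tfrac\mu2\|w-x^*\|^2\le(1-\tfrac\alpha2)\tfrac\mu2\|z-x^*\|^2+\tfrac\alpha2e(x).$$
So the first two terms on the right of (3.1) add up to at most $(1-\alpha/2)\Psi_k$.

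The point $y$ is a convex combination of $x$ and $z$, so $(\mu/2)\|y-x^*\|^2\le\Psi_k$. By (2.8), $\sum_MT_i\le\Psi_k/4+\varphi(\varepsilon_k)$. Thus
$$\Psi_{k+1}+m_k\varepsilon_k/2\le\nu\Psi_k+\alpha\varphi(\varepsilon_k).$$
Dividing by $\varepsilon_k=\varepsilon_{k+1}/\nu$ and summing, we get
$$\nu\frac{\Psi_k}{\varepsilon_k}+\frac12\sum_{j<k}m_j\le\nu\frac{\Psi_0}{\varepsilon_0}+\alpha\sum_{j\ge0}\frac{\varphi(\varepsilon_j)}{\varepsilon_j}.\tag{3.3}$$

We estimate the last sum. Put $r=1/\alpha=\sqrt{2\kappa}$. By (2.9) with $A=2L$,
$$\int_0^\infty\varphi(t)t^{-2}dt\le s\,[64\kappa+6r(1+\ln r)]\le76\kappa s.$$
Since $\varphi$ is nondecreasing, the integral over $[\varepsilon_j,\varepsilon_j/\nu]$ is at least $(\alpha/4)\varphi(\varepsilon_j)/\varepsilon_j$. These intervals do not overlap, so the last term of (3.3) is at most $304\kappa s$.

Next, $\varepsilon_0$ is the maximum of $\langle g(x^0),p\rangle-L\|p\|^2/2$ over $x^0+p\in\Omega$. By (2.3), $\varepsilon_0\le e(x^0)$. The choice $p=(x^*-x^0)/(2\kappa)$, with concavity and (2.4), gives $\varepsilon_0\ge e(x^0)/(4\kappa)$. Hence $\Psi_0\le2e(x^0)\le8\kappa\varepsilon_0$.

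The right-hand side of (3.3) is therefore at most $312\kappa\bar s$. It follows that $N\le s+624\kappa\bar s$ and that $e(x^k)\le(312/\nu)\,\kappa\bar s\,\nu^ke(x^0)$. As $0.8<\nu\le\exp(-1/(6\sqrt\kappa))$, we have (3.2). Lemma 3.1 completes the proof. ∎

Relative accuracy $\delta$ is thus reached with $O(\sqrt\kappa\log(\kappa\bar s/\delta))$ gradients. This exceeds the classical accelerated estimate [13] only by an additive term of order $\sqrt\kappa\log(\kappa\bar s)$.

We now show that the factor $\kappa$ in the count cannot be avoided. By a *method* we mean any rule, possibly randomized, that produces points of $\Omega$ one after another, using the values of $f$ and $g$ at the previous points. Its output counts as one of these points. It may know $n$, $s$ and $\kappa$. Call a point $x$ *good* if $e(x)<e(x^0)/16$.

The construction hides a random set, as is done for set functions in [18]. It uses a maximum of conjugate functions, as in smooth convex interpolation [19].

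**THEOREM 3.3:** *Let $1\le s\le n$ and $\kappa\ge17$. Put*
$$\lambda=\kappa-1,\qquad m=\min\{n,\lfloor\lambda s/16\rfloor\},\qquad\Omega=[0,5+5/\lambda]^n,\qquad x^0=0.$$
*There is a finite family of $1$-strongly concave functions that satisfy (2.2) with $L=\kappa$, each having an optimum with exactly $s$ nonzero coordinates, with the following properties. For every method, if $f$ is drawn uniformly from the family, then:*

*(a) The probability of producing a good point while at most $m/16$ variables have ever been free is at most $2^{-s}$.*

*(b) The probability of producing a good point among the first $T$ points, with this point and all earlier ones on faces of dimension at most $m/16$, is at most $T\,2^{-s}$.*

*Proof:* Let $B\subset\{1,\dots,m\}$ have $s$ elements, and let $\chi\in\mathbb R^m$ be its indicator vector. For $y\in\mathbb R^m$ define
$$P(y)=\sum_{i=1}^m\Big[\frac{(y_i+4)^2}{2\lambda}+5(y_i)_+\Big],\qquad Q_B(y)=\frac s2+\langle\chi,y+\chi\rangle+\frac{\|y+\chi\|^2}{2\lambda},$$
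and $R_B=\max\{P,Q_B\}$. These functions are $(1/\lambda)$-strongly convex.

The conjugate $R^*$ of a finite $(1/\lambda)$-strongly convex function $R$ is convex and differentiable, with a $\lambda$-Lipschitz gradient. Moreover, $\nabla R^*(x)=y$ exactly when $x\in\partial R(y)$, and in that case $R^*(x)=\langle x,y\rangle-R(y)$ ([15], 11.3 and 12.60).

Writing $x'=(x_1,\dots,x_m)$, define
$$f_B(x)=-\tfrac12\|x\|^2-R_B^*(x'),\qquad f_0(x)=-\tfrac12\|x\|^2-P^*(x').$$
The family consists of the functions $f_B$. They have the required constants.

We first locate the optimum. We have $P(-\chi)\le8m/\lambda\le s/2=Q_B(-\chi)$, and $\nabla Q_B(-\chi)=\chi$. Hence $\chi\in\partial R_B(-\chi)$, that is, $\nabla R_B^*(\chi)=-\chi$. So the gradient of $f_B$ vanishes at $x^*=(\chi,0)\in\Omega$.

Call $x\in\Omega$ *blind* if at least $s/2$ variables of $B$ are at a bound. We claim that $f_B$ and $f_0$ have the same value and gradient at every blind point.

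Let $y=\nabla P^*(x')$. Explicitly, $y_i$ equals $\lambda x_i-4$ for $x_i\le4/\lambda$, equals $0$ for $4/\lambda\le x_i\le5+4/\lambda$, and equals $\lambda(x_i-5)-4$ for larger $x_i$. Thus $y_i\in[-4,1]$, with $y_i=-4$ at the lower bound and $y_i=1$ at the upper bound. It follows that $\|y+\chi\|^2/(2\lambda)\le8m/\lambda\le s/2$. Also, $y_i-5(y_i)_+$ is never positive, and equals $-4$ at either bound. At a blind point, therefore,
$$Q_B(y)-P(y)\le2s+\sum_{i\in B}\big(y_i-5(y_i)_+\big)\le0.$$
So $R_B(y)=P(y)$. Since $R_B\ge P$, we have $x'\in\partial P(y)\subset\partial R_B(y)$, and the claim follows.

The origin is blind, so $e(x^0)\le\langle g(0),x^*\rangle=4s$. At any blind point, $e(x)\ge\frac12\|x-x^*\|^2\ge s/4$. Hence no blind point is good.

Let $B$ now be uniformly random. For a fixed index set $I$ with $\#I\le m/16$, and $j=\lfloor s/2\rfloor+1$,
$$\Pr\{\#(B\cap I)>s/2\}\le\binom sj16^{-j}\le2^{-s}.\tag{3.4}$$
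Fix the random choices of the method and run it on $f_0$. This reference run does not depend on $B$. By the claim, the run on $f_B$ coincides with it up to and including the first point that is not blind.

For (a), take the longest initial part of the reference run in which at most $m/16$ variables are ever free, and let $I$ be the set of these variables. If $\#(B\cap I)\le s/2$, all points of that part are blind. The next point, if there is one, exceeds the limit in both runs. So the event in (a) requires the event in (3.4).

For (b), the event requires that one of the first $T$ reference points has at most $m/16$ free variables and is not blind. Apply (3.4) to the free set of each such point and add the probabilities.

Averaging over the random choices of the method finishes the proof. ∎

For $\kappa<17$, the trivial lower bound $s$ for a convergent method already has order $\kappa s$. Thus, under (2.4), the worst-case number of bounds that must be released has order exactly $\min\{n,\kappa s\}$, and both algorithms attain it. Part (b) shows that returning variables to their bounds does not permit smaller faces, in order of magnitude, unless the number of evaluations is exponential in $s$.

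## 4. FINAL REMARKS

Our algorithms fix a variable only when this is known to be correct, whereas the method of [9] adds any bound that it reaches. As in [9], a degenerate optimum may lie on the boundary of the final face. The non-returning property is proved for Algorithm 2.1 only. For Algorithm 3.1 we have (2.16).

Theorem 3.2 uses the value of $\mu$, and Theorem 2.1 does not. We do not know whether both estimates in (3.2) can be obtained without this information. The numerical constants have not been optimized, and we report no computational experiments.
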